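# A Scaling Algorithm for General Matching Problems on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum cost matching when the costs come from a network: $n$ of its vertices are terminals, and the cost of matching two terminals is their distance. For a connected undirected network with $m$ edges and integral lengths between $0$ and $N$, we give a deterministic algorithm that runs in $O(\sqrt n\,m\log^{3/2}m\,\log(mN))$ time and $O(m)$ space. Up to logarithms this is the bound of Gabow and Tarjan. But $m$ now counts the edges of the network, not the pairs that may be matched, and vertices that are not terminals do not count towards $n$. Ordinary minimum cost matching is the special case where every vertex is a terminal; we do not improve the known bounds for that case. Applications include faster algorithms for minimum $T$-joins, the Chinese postman problem, and undirected distances with few negative edges.

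## 1. Introduction.

Matching problems often arrive without a list of edges. In the Chinese postman problem, or in Christofides' heuristic for a road map, the vertices to be matched lie in a network and the cost of a pair is a distance. We show that the scaling bound for general matching extends to such problems, with no need to compute the distances.

Throughout, $G$ is a connected undirected network with $m$ edges and $\nu$ vertices. Its edge lengths are integers in $[0..N]$, where $N\ge1$, and $d$ is its distance function. $T$ is a set of $n\ge2$ *terminals*. For even $n$ we seek a minimum cost perfect matching of $T$. This is equivalent to finding a shortest *$T$-join*, an edge set whose odd-degree vertices are exactly the terminals [EJ]. For odd $n$ we seek a minimum perfect matching of $T-v$ for every terminal $v$. This is the *critical matching problem* of [GT]. The notation $\tilde O$ hides factors polylogarithmic in $mN$.

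For a graph given explicitly, with $n$ vertices and $m$ edges, Gabow and Tarjan [GT] solve both problems in time $O(\sqrt{n\alpha(m,n)\log n}\;m\log(nN))$. Duan, Pettie and Su [DPS] lower the bound for perfect matching to $O(\sqrt n\,m\log(nN))$. The recent algorithms with times $m^{1+o(1)}$ [O] and $n^{2+o(1)}$ [LLZ] are for matching without costs.

These bounds do not carry over to networks. Computing the distances between terminals takes $n$ shortest path computations, and Gabow [G18] finds a $T$-join in that time, $\tilde O(nm)$. Reducing $G$ to an explicit matching problem creates $\Theta(m)$ vertices and gives $\tilde O(m^{3/2})$. The scaling algorithms for $f$-factors have bounds of the form $\tilde O(m^{3/2})$ [G23] and $\tilde O(\nu^{2/3}m)$ [DHZ]. To our knowledge nothing faster is known for general networks. We achieve
$$O(\sqrt n\;m\log^{3/2}m\,\log(mN)).$$
Since $n\le\nu\le m+1$, this is never worse than the earlier bounds, apart from logarithms. It is polynomially better whenever $m^{\epsilon}\le n\le m^{1-\epsilon}$ for a fixed $\epsilon>0$.

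The problems of [GT] reduce to the case $n=\nu$ (Section 9). There our bound exceeds that of [DPS] by a factor $\log^{3/2}m$. So the gain is in what the parameters count; the exponent $1/2$ is unchanged.

The number of iterations in a scaling algorithm is governed by its total rounding error. Rounding the lengths of $G$ causes an error on every edge of every path. We leave the lengths exact and commit one error per matched pair. This is possible because the dual variables are radii of balls, and the balls of different outermost blossoms are disjoint. Two such blossoms are nearly tight when their boundaries come close. In an undirected network, closeness can be approximated by a family of cliques of linear total size.

Several ingredients are borrowed. The division of a scale into a step for small blossoms, a sequence of phases, and a few exact searches is from [DPS]. The depth-first search for augmenting paths, and the idea of delaying newly matched edges, are from [GT]. Duals as balls go back to Jünger and Pulleyblank [JP]. Varadarajan and Agarwal [V, VA] used balls, candidate edges and clique covers for points in the plane. Higgott and Gidney [HG] grow such balls in a network to decode quantum codes. Our cliques come from the neighborhood covers of [AP, ABCP].

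Section 1.1 reviews Edmonds' algorithm. Sections 2–4 present our algorithm from the top down, and Section 5 bounds the number of iterations. Sections 6–7 implement the low-level steps on the network. Section 8 completes the analysis and Section 9 gives applications.

For a function $f$ and a set $S$ we write $f(S)$ for $\sum_{x\in S}f(x)$. Logarithms are to base two. As in [GT], arithmetic on integers of $O(\log(mN))$ bits takes unit time.

### 1.1. Edmonds' algorithm with inexact links.

A *link* $e=uv$ is a walk in $G$ between two different terminals $u,v$. Its cost $c(e)$ is its length. A *matching* is a set of links with distinct ends. A terminal that is not the end of a matched link is *free*.

A *blossom forest* has the terminals as its leaves. Each node is a *blossom*, and is identified with its set of leaves. A nonleaf has an odd number of children, at least three, joined in a cycle by *blossom links*. For any $v\in B$ the blossom links inside $B$ contain a perfect matching of $B-v$ that has $\lfloor|A|/2\rfloor$ links in each blossom $A\subseteq B$. It is found in $O(|B|)$ time [GT, Section 1.1]. A matching *respects* the forest if it has this form inside every root blossom.

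*Duals* consist of a value $y(v)$ for each terminal and a value $z(B)\ge0$ for each nonleaf blossom. The *slack* of a link and the *value* of the duals are
$$s(uv)=c(uv)-y(u)-y(v)+z(\{B\mid u,v\in B\}),\qquad D=y(T)-\sum_B\lfloor|B|/2\rfloor z(B).$$
A link is *tight* if its slack is zero. The duals are *feasible* if no link has negative slack. Summing slacks shows that any matching $M$ with free set $F$ satisfies
$$c(M)+y(F)\ \ge\ D+s(M).\tag1$$
Equality holds if $M$ has $\lfloor|B|/2\rfloor$ links in every blossom $B$.

A *structured matching with error $\epsilon$* consists of a blossom forest, a matching that respects it, and feasible duals, such that every matched link and blossom link has slack at most $\epsilon$.

A *search* [E] from a free terminal grows an alternating tree whose nodes are root blossoms. Nodes at even depth are *outer* and nodes at odd depth are *inner*, and so are their terminals. Call a link *relevant* if it joins an outer node to a different root blossom that is not inner. A tight relevant link gives a grow step, a blossom step, or an augmentation; an augmentation ends the search. An inner nonleaf node with $z=0$ is expanded. When no step is possible the duals are *adjusted* by some $\delta>0$:

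- $y$ increases by $\delta$ on outer terminals and decreases by $\delta$ on inner terminals;
- $z$ increases by $2\delta$ on outer nonleaf nodes and decreases by $2\delta$ on inner nonleaf nodes.

We let matched links and blossom links enter the tree whatever their slack. An adjustment does not change the slack of a tree link, a matched link or a blossom link. Hence a search does not increase the error.

A search may be given *caps* $a(v)\ge y(v)$. It then also halts when an outer terminal $v$ has $y(v)=a(v)$. In that case it rematches the even alternating path from the root to $v$, so that $v$ becomes free.

A terminal $u$ *covers* a vertex $w$ of $G$ if $d(u,w)<y(u)$. Terminals $u,v$ in different root blossoms have $y(u)+y(v)\le d(u,v)$. Therefore:

> (2) Under feasible duals, all terminals that cover a given vertex lie in one root blossom.

The *owner* $o(w)$ of $w$ is a terminal $u$ that maximizes $y(u)-d(u,w)$. One run of Dijkstra's algorithm finds all owners, along with a forest of shortest paths to them.

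## 2. The matching algorithm: the *scaling* routine.

Set
$$\gamma=4\lceil\log 18m\rceil+6,\qquad K=2n\gamma,\qquad \Lambda=2\gamma\Delta_0,$$
where $\Delta_0$ is the least power of two that is at least $KmN$. The routine multiplies every length by $K$. It then attaches a pendant edge of length $\Lambda$ to each terminal and moves the terminal to the new leaf. From now on $G$ is this network. It has at most $3m$ edges, all of even length, and it has the same optimum matchings as the given one.

The long pendant edges keep $y$ positive. More precisely, the quantity
$$\sigma(v)=y(v)-\tfrac12\,z(\{B\mid v\in B\})$$
is always positive. We assume this until Section 8, where it is proved.

The routine starts with $y=\Lambda$ and no nonleaf blossoms. Pairing the terminals arbitrarily along shortest paths would give a structured matching with error at most $\Delta_0$ and at most one free terminal. This matching is used only in the analysis and is not constructed.

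For $\Delta=\Delta_0/2,\Delta_0/4,\dots,2$ the routine calls *match*$(\Delta)$. Each call is a *scale*. It turns a structured matching with error $2\gamma\Delta$ into one with error $\gamma\Delta$; both have at most one free terminal.

If $n$ is odd, the routine ends with one more search from the free terminal, which continues until $T$ is a single blossom. This search terminates, because a relevant link exists as long as there is a second root blossom.

**Lemma 2.1.** If $n$ is even, the final matching pairs the terminals at minimum cost. If $n$ is odd, the same holds for the matching of $T-v$ given by the final blossom, for every $v$. The minimum cost for $T-v$ can be computed from $D-y(v)$.

**Proof.** Let $F$ be $\emptyset$ or $\{v\}$, respectively. The final error is at most $2\gamma$. By (1) every perfect matching of $T-F$ costs at least $D-y(F)$, and ours costs at most $D-y(F)+n\gamma$. A matching of $T-F$ by shortest paths has cost congruent to $|T-F|\Lambda$ modulo $K$. Since $K>n\gamma$, this interval contains only one such value. ∎

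## 3. The *match* routine.

Let $y_0,z_0$ be the duals on entry. Call the blossoms on entry *old*. An old blossom is *small* if it has at most $\sqrt n$ terminals, and *large* otherwise. The maximal small blossoms partition $T$ into *parts*. Define
$$a(v)=y_0(v)-\tfrac12\,z_0(\{A\mid v\in A,\ A\text{ large}\}).$$
Note that $a(v)\ge\sigma(v)>0$. For a part $P$, let $G_P$ be the subnetwork induced by the vertices $w$ that have $d(u,w)<a(u)$ for some $u\in P$.

**procedure** *match*$(\Delta)$.

*Local Step.* Discard the old matching and forest, and set $y=\min\{a,\Lambda\}$. For each part $P$, while $P$ contains a free terminal with $y<a$, do a search from that terminal in $G_P$ with caps $a$.

*Round Step.* For each nonleaf blossom $B$ let $h(B)=z(\{A\mid A\supseteq B\})$. Change $z$ so that every $h(B)$ is rounded down to a multiple of $2\Delta$. Replace each $y(v)$ by $\Delta\lfloor y(v)/\Delta\rfloor-\Delta$.

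*Phase Step.* Call the *phase* routine $R=\lceil\sqrt{n\gamma}\,\rceil$ times.

*Finish Step.* While two or more terminals are free, do a search in $G$ from one of them. ∎

Section 6 shows that a search takes $O(\log m)$ time for each edge and terminal of the network it runs in.

**Lemma 3.1.**

(a) The function $a$, with $z_0$ restricted to small blossoms, forms feasible duals. A link whose ends lie in the same large blossoms has the same slack under these duals as under $y_0,z_0$.

(b) The Local Step produces a structured matching with error $0$. It has $y\le a$, with equality at free terminals. The step takes $O(\sqrt n\,m\log m)$ time.

**Proof.** (a) We have $a(u)+a(v)\le y_0(u)+y_0(v)-z_0(\{A\text{ large}\mid u,v\in A\})$. Equality holds if $u$ and $v$ lie in the same large blossoms.

(b) The initial duals are feasible, since every link costs at least $2\Lambda$. The caps maintain $y\le a$. So a link $uv$ can get negative slack only if $d(u,v)<a(u)+a(v)$. By (a), $u$ and $v$ then lie in the same part $P$. Every vertex $w$ on a shortest path between them has $d(u,w)<a(u)$ or $d(v,w)<a(v)$. So the path lies in $G_P$, where the searches preserve feasibility.

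Only tight links are used. Each search reduces the number of free terminals with $y<a$, so $P$ needs at most $|P|\le\sqrt n$ searches. By (a) and (2) the networks $G_P$ are vertex-disjoint. One computation of owners, with $a$ in place of $y$, finds all of them. The time bound follows. ∎

The Round Step keeps $z$ nonnegative, since rounding is monotone. It lowers each $y(v)$ by an amount in $[\Delta,2\Delta)$ and each $h(B)$ by an amount in $[0,2\Delta)$. Thus every slack increases by an amount in $[0,4\Delta)$. So the duals stay feasible and the error is at most $\gamma\Delta$. Afterwards $\Delta$ divides every $y$ value and $2\Delta$ divides every $z$ value.

The Phase Step preserves this error by Lemma 4.1 below, and so does the Finish Step. Hence *match* works as Section 2 requires.

## 4. Cliques and the *phase* routine.

A phase enlarges the matching and then adjusts the duals by $\Delta$. It learns about the network only through a *clique family*. This is a collection of sets of root blossoms, called *cliques*, of total size $O(m)$, with two properties.

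(i) If a link of slack less than $2\Delta$ joins two root blossoms, some clique contains both.

(ii) Any two members of a clique are joined by a link of slack at most $(\gamma-2)\Delta$. This link can be named in $O(1)$ time.

Some matched links are marked *fresh*; none is marked when the Phase Step begins. A root blossom is *blocked* if a fresh link leaves it.

Let $H$ be the following graph. Its vertices are the root blossoms that are not blocked. Its matched edges are the matched links between them. It also has an unmatched edge, the link of (ii), between any two of its vertices that share a clique. $H$ is not built explicitly.

**procedure** *phase*.

*Cover Step.* Expand nonleaf root blossoms with $z=0$ until none remains. Compute a clique family.

*Augment Step.* Find a maximal set of vertex-disjoint augmenting paths in $H$ and augment along them. Mark the newly matched edges of $H$ fresh; this removes the vertices of the paths from $H$. If at most one terminal is free, return.

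*Label Step.* Grow a complete alternating forest in $H$ from all its free vertices, forming blossoms with $z=0$. In addition, label inner every blocked root blossom that shares a clique with an outer vertex of $H$.

*Adjust Step.* Adjust the duals by $\delta=\Delta$. Unmark each fresh link that has an inner end. ∎

**Lemma 4.1.** A phase preserves feasibility, the error bound $\gamma\Delta$, and the divisibility of $y$ by $\Delta$ and of $z$ by $2\Delta$. It increases no $y$ value by more than $\Delta$. If two or more terminals remain free, it increases $y$ by exactly $\Delta$ at each of them.

**Proof.** After the Augment Step $H$ has no augmenting path, because such a path would be disjoint from the maximal set. So the Label Step makes every free terminal outer. It also ensures that each clique neighbor of an outer vertex is inner or lies in the same new blossom.

By (i) every relevant link therefore has slack at least $2\Delta$. Only relevant links lose slack in the adjustment, and they lose at most $2\Delta$. An inner nonleaf blossom had $z>0$ after the Cover Step, so it has $z\ge2\Delta$. Thus feasibility is preserved, and divisibility clearly is too.

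Every new matched link or blossom link is either a link from (ii) or was already a matched link or blossom link. The adjustment changes the slack of such a link only if it is fresh and has an inner end. Its slack then grows by at most $2\Delta$, and it is unmarked. A link is marked only when it has just been supplied by (ii), with slack at most $(\gamma-2)\Delta$. So the error stays at most $\gamma\Delta$. ∎

Section 7 implements a phase in $O(m\log m)$ time.

## 5. Efficiency: high-level analysis.

It remains to show that the Finish Step does few searches. We compare the current matching with one built from the links of the previous scale. Let $D_a$ be the value of the duals in Lemma 3.1(a).

**Lemma 5.1.** Some matching $M'$, with free set $F'$, has $|F'|\le2\sqrt n+1$ and $c(M')+a(F')\le D_a+n\gamma\Delta$.

**Proof.** For a large blossom $A$, let $\lambda(A)$ be the number of minimal large blossoms contained in $A$. We construct a matching of old blossom links inside $A$ with three properties:

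- no link leaves a large blossom;
- each small blossom $B\subseteq A$ contains $\lfloor|B|/2\rfloor$ links;
- at most $2\lambda(A)-1$ terminals of $A$ are free.

The construction is by induction. Set aside one child of $A$, a large one if possible. Pair the other children by alternate links of the cycle of $A$. Discard each of these links that has an end in a large child. Match the large children by induction. Match each small child internally, leaving out the end of its retained link, or an arbitrary terminal if it has no such link.

If no child is large, one terminal is free. Otherwise let $A_1,\dots,A_q$ be the large children. At most $q-1$ small children have lost their link. So the number of free terminals is at most $\sum_i(2\lambda(A_i)-1)+q-1=2\lambda(A)-1$.

Treat the old root blossoms in the same way, pairing them by the old matched links. This gives a matching $M'$ with at most $2\lambda+1$ free terminals, where $\lambda$ counts all minimal large blossoms. These blossoms are disjoint, so $\lambda\le\sqrt n$.

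No link of $M'$ leaves a large blossom. Hence under the duals of Lemma 3.1(a) each has slack at most $2\gamma\Delta$. Furthermore (1) holds with equality for $M'$ and these duals. Since $|M'|\le n/2$, the lemma follows. ∎

**Lemma 5.2.** After the Phase Step $O(\sqrt{n\gamma})$ terminals are free.

**Proof.** Let $y_1$ and $D_1$ refer to the duals after the Local Step, and let $M_1,F_1$ be the matching and free set at that time. Lemma 3.1 and (1) give
$$D_1=c(M_1)+y_1(F_1)=c(M_1)+a(F_1)\ge D_a.$$

Let $M,F,y,D$ refer to the end of the Phase Step, and assume $|F|\ge2$. The terminals of $F$ were free in every phase. By Lemma 4.1, allowing for the Round Step, $y\ge y_1+(R-2)\Delta$ on $F$. Also $y\le a+R\Delta$ everywhere.

Apply (1) to $M$, first with the current duals and then with those after the Local Step:
$$D\ \ge\ c(M)+y(F)-n\gamma\Delta/2\ \ge\ D_1+(R-2)\Delta|F|-n\gamma\Delta/2.$$
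Now apply (1) to $M'$ with the current duals:
$$D\ \le\ c(M')+y(F')\ \le\ D_a+n\gamma\Delta+R\Delta|F'|.$$
Since $D_1\ge D_a$, we get $(R-2)|F|\le R|F'|+3n\gamma/2$. As $R\ge4$, this gives $|F|\le2|F'|+3n\gamma/R=O(\sqrt{n\gamma})$. ∎

Given the implementations in the next two sections, a scale takes $O(\sqrt{n\gamma}\;m\log m)=O(\sqrt n\,m\log^{3/2}m)$ time.

## 6. The search.

This section implements a search without looking at all pairs of terminals. Distances refer to the network being searched, which is $G$ or some $G_P$. We run Edmonds' search on a growing list of *candidate* links.

At the start of the search compute the owners $o(w)$. They are not updated. Let $t$ be the total dual adjustment so far. An outer terminal $u$ stays outer, so from the moment it becomes outer it has $y(u)=t-\kappa(u)$ for a constant $\kappa(u)$. Define
$$f(w)=\min\{\kappa(u)+d(u,w)\mid u\text{ outer}\}.$$
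A vertex $w$ is *reached* if $f(w)\le t$, that is, if $d(u,w)\le y(u)$ for some outer $u$.

We compute $f$ by Dijkstra's algorithm, interleaved with the search. A terminal $u$ is inserted as a source with key $\kappa(u)$ when it becomes outer. All reached vertices are settled before the search takes its next step. An adjustment is cut short when $t$ equals the smallest unsettled key. For a settled vertex $w$, let $p(w)$ be the source that attains $f(w)$.

A new source cannot improve a settled vertex. To see this, let $v$ become outer and let $w$ be settled. Just before this step $v$ and $p(w)$ lay in different root blossoms, so $y(v)+y(p(w))\le d(v,w)+d(w,p(w))$. This rearranges to
$$\kappa(v)+d(v,w)\ \ge\ 2t-f(w)\ \ge\ f(w).$$
Hence the computation is correct, and it settles each vertex once.

When $w$ is settled, each edge $ww'$ contributes up to two candidates. The first follows a shortest path from $p(w)$ to $w$, crosses $ww'$, and follows a shortest path to $o(w')$. The second exists if $w'$ is already settled; it ends at $p(w')$ instead. A walk whose ends coincide is ignored.

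**Lemma 6.1.** Suppose the duals have been feasible and $y$ has been positive so far, and all reached vertices are settled. If some relevant link is tight, then some relevant candidate is tight.

**Proof.** Let $uv$ be relevant and tight, with $u$ outer. Then it is a shortest path $Q$, and $d(u,v)=y(u)+y(v)$. By feasibility it is enough to find a relevant candidate whose cost is at most the sum of the $y$ values of its ends.

First suppose $v$ is outer. Every vertex of $Q$ is reached. Terminal $u$ covers itself, so $p(u)$ covers $u$. By (2), $p(u)$ lies in the root blossom of $u$. The same holds for $v$. So $Q$ has consecutive vertices $w,w'$ such that $p(w)$ and $p(w')$ lie in different root blossoms. By the definition of $p$,
$$y(p(w))-d(p(w),w)\ge y(u)-d(u,w),\qquad y(p(w'))-d(p(w'),w')\ge y(v)-d(v,w').$$
Adding these shows that the candidate from $p(w)$ through $ww'$ to $p(w')$ costs at most $y(p(w))+y(p(w'))$.

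Now suppose $v$ is not in the tree. Let $w'$ be the first vertex of $Q$ that $v$ covers. It exists because $v$ covers itself, and $w'\ne u$ by (2). Its predecessor $w$ has $d(w,v)\ge y(v)$, so $d(u,w)\le y(u)$ and $w$ is reached.

Terminal $v$ has never been outer, so $y(v)$ has never increased. Thus $v$ has covered $w'$ throughout the search. Write $o=o(w')$. Initially
$$y(o)-d(o,w')\ \ge\ y(v)-d(v,w').\tag3$$
While (3) holds, $o$ covers $w'$, so by (2) it shares a root blossom with $v$. While they share a root blossom, their $y$ values change equally and (3) persists. Hence (3) holds now, and $o$ is in the root blossom of $v$.

The candidate from $p(w)$ through $ww'$ to $o$ is therefore relevant. The calculation of the first case, using (3), shows that it costs at most $y(p(w))+y(o)$. ∎

Regard an adjustment as continuous. By the lemma, it is stopped by a candidate no later than the moment any relevant link becomes tight. So the duals stay feasible for all links.

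There are at most three candidates per edge. Galil, Micali and Gabow [GMG] implement a search in $O(\log n)$ time per vertex and edge. Their data structure receives an edge through a priority queue operation once an end of the edge is outer. Our candidates always have an outer end when they are created, so they can be supplied in the same way. Caps need one more priority queue, holding the outer terminals. Thus a search takes $O(\log m)$ time per edge and terminal, as claimed.

## 7. The Cover, Augment and Label Steps.

We begin with the clique family. Compute the current owners, and let $\phi(w)=y(o(w))-d(o(w),w)$. Consider each edge $ww'$, in each direction. If $\phi(w)$ is positive and at most the length of the edge, place a *port* on the edge at distance $\phi(w)$ from $w$. The port belongs to the terminal $o(w)$ and to its root blossom. A walk of length exactly $y(o(w))$ leads from $o(w)$ to the port.

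Subdivide the edges at the ports. The resulting network $G'$ has at most $9m$ edges.

**Lemma 7.1.** If a link $uv$ joins different root blossoms $B$ and $B'$, then $B$ and $B'$ have ports at distance at most $s(uv)$ in $G'$.

**Proof.** Let $Q$ be a shortest path from $u$ to $v$. Let $w$ be its last vertex covered by a terminal of $B$. It exists because $u$ covers itself, and $w\ne v$ by (2). Let $w'$ be the next vertex. By (2), $o(w)\in B$. Since $o(w)$ does not cover $w'$, the edge $ww'$ carries a port of $B$. Its distance from $u$ along $Q$ is $d(u,w)+\phi(w)$.

The definition of owner gives $\phi(w)\ge y(u)-d(u,w)$. Feasibility for the pair $o(w),v$ gives $\phi(w)\le d(w,v)-y(v)$. So the port lies on the segment of $Q$ between positions $y(u)$ and $d(u,v)-y(v)$. By symmetry so does a port of $B'$. The segment has length at most $s(uv)$. ∎

Next we cover $G'$ by clusters. The *volume* of a vertex set is the sum of its degrees in $G'$. Repeat the following while a vertex remains:

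1. Choose a remaining vertex. Let $X_i$ be the ball of radius $2\Delta i$ around it in the remaining network.
2. Find the least $i\ge0$ such that the volume of $X_{i+1}$ is at most twice that of $X_i$.
3. Output $X_{i+1}$ as a cluster, with its shortest path tree, and delete $X_i$.

The total volume of $G'$ is at most $18m$, so $i\le\log18m$. Any two vertices of a cluster are therefore joined in its tree by a path of length at most $4\Delta(i+1)\le(\gamma-2)\Delta$. The deleted sets are disjoint, so the clusters have total volume $O(m)$. Dijkstra's algorithm finds them in $O(m\log m)$ time. A path of length at most $2\Delta$ lies wholly in the cluster that is output when one of its vertices is first deleted.

Each cluster defines a clique, consisting of the root blossoms that have a port in it. We record one port for each member. Property (i) follows from Lemma 7.1.

For (ii), take two recorded ports, belonging to terminals $u$ and $v$. Walk from $u$ to its port, through the cluster tree to the other port, and on to $v$. Cancel any portion where this walk turns back inside an edge of $G$. The result is a link of cost at most $y(u)+y(v)+(\gamma-2)\Delta$.

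The Augment Step uses the depth-first search of [GT, Section 8], which returns a maximal set of vertex-disjoint augmenting paths [GT, Lemma 8.1]. We need three facts about it.

- The call for an outer vertex $x$ examines the unmatched edges $xx'$ in any order. When the call ends normally, $x$ is *scanned*.
- Examining $xx'$ has an effect in only two cases. One is that $x'$ is not yet in the search graph. The other is that $x'$ is scanned and in a different blossom from $x$; the two blossoms are then merged.
- Adjacent scanned vertices lie in the same blossom (property (viii) of [GT]).

By the third fact, all scanned members of a clique lie in one blossom. For each clique we keep a list of its members in $H$ that are not yet in the search graph. We also keep one scanned member, if there is any.

The call for $x$ takes the cliques containing $x$ in turn. For each, it examines edges to listed members until the list is empty. It then examines the edge to the stored scanned member, if there is one. At that moment every other edge from $x$ in this clique would have no effect, and we regard those edges as examined. This is a valid execution of the depth-first search on $H$. It takes $O(\log m)$ time per clique membership.

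The Label Step runs the same procedure again. No augmenting path is found, so every outer vertex gets scanned. By the second and third facts the result is a complete alternating forest with its blossoms. One pass over the cliques then labels the blocked blossoms. Thus a phase takes $O(m\log m)$ time.

## 8. Analysis completed: size of numbers.

**Lemma 8.1.** Throughout the algorithm $\sigma(v)>0$ for every terminal $v$. All duals are integers of magnitude $O(\Lambda)$.

**Proof.** Initially $\sigma(v)=\Lambda$. It can decrease in three ways.

First, the Local Step resets it to $\min\{a(v),\Lambda\}$, which is at least $\min\{\sigma(v),\Lambda\}$.

Second, the Round Step lowers it by less than $2\Delta$. These losses total less than $2\Delta_0$ over all scales.

Third, an adjustment lowers it when $v$ is itself an inner root blossom. Then $v$ has a link to an outer terminal $u$ and a matched link to a terminal $u'$. Both links have slack at most $\gamma\Delta$, and $u,u'$ lie in different root blossoms. Since $v$ is a leaf on an edge of length $\Lambda$, feasibility gives
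$$y(u)+y(u')\le d(u,u')\le d(u,v)+d(v,u')-2\Lambda\le y(u)+y(u')+2y(v)+2\gamma\Delta-2\Lambda.$$
So $\sigma(v)=y(v)\ge\Lambda-\gamma\Delta$.

Hence $\sigma\ge\Lambda-(\gamma+2)\Delta_0>0$ as long as the duals are feasible. This argument is not circular. A phase needs $y>0$ only at its start to keep the duals feasible. A search keeps them feasible up to and including the first moment that some $y$ value reaches $0$, and the bound shows that this moment never comes.

For the upper bound, the Local Step keeps $y\le y_0$. Any other adjustment is made when there are at least two root blossoms. Feasibility and positivity then bound each $y(v)$ by the diameter of $G$, which is $O(\Lambda)$. Positivity of $\sigma$ now bounds $z$.

For integrality we maintain three conditions: $y$ is integral, $z$ is even, and the ends of each matched link or blossom link have $y$ values of equal parity. The caps are then integral. The conditions hold from the Round Step through the Phase Step, when all duals are even. In a search, tight links satisfy the third condition because costs are even. So all terminals in the tree have $y$ values of equal parity, and a link between outer nodes has even slack. Therefore every $\delta$ is an integer, and the conditions persist. ∎

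Since $\Lambda=O(mnN\log^2m)$, all numbers have $O(\log(mN))$ bits. There are $O(\log(mN))$ scales.

Finally we recover a $T$-join when $n$ is even. Every link of the final matching was created by a search or phase of the last scale. It consists of $O(1)$ edges and paths in trees built by that search or phase. Run the last scale a second time, now knowing which links are wanted. In each search or phase, add the wanted paths modulo two by one bottom-up pass over its trees. This needs no more time or space than the first run.

The sum of all the links is a $T$-join of length at most $c(M)$. It contains every pendant edge, so the argument of Lemma 2.1 shows that it is a shortest one.

**Theorem 8.1.** Let $G$ be a connected undirected network with $m$ edges, integral lengths in $[0..N]$, and a set $T$ of $n$ terminals. Let the cost of a pair of terminals be their distance. A deterministic algorithm computes the following in $O(\sqrt n\,m\log^{3/2}m\,\log(mN))$ time and $O(m)$ space.

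(a) If $n$ is even: a minimum cost perfect matching of $T$, and a shortest $T$-join.

(b) If $n$ is odd: the minimum cost of a perfect matching of $T-v$ for every terminal $v$, and a blossom tree from which any one of these matchings can be read in $O(n)$ time. ∎

## 9. Other matching problems.

We first show that explicit matching is a special case. Take a connected graph with $n$ vertices and integral costs in $[-N..N]$. Make every vertex a terminal, and add $(n+2)N$ to every cost. An edge set with more than $\lfloor n/2\rfloor$ edges is then longer than any matching. So if the graph has a perfect matching, Theorem 8.1(a) finds a minimum one. If the graph is critical, Theorem 8.1(b) solves the problem of [GT, Theorem 9.1].

Negative lengths are handled by a standard transformation. Let $E^-$ be the set of negative edges and $T^-$ its set of odd-degree vertices. Then $J$ is a $T$-join exactly when $J\oplus E^-$ is a $(T\oplus T^-)$-join. The length of $J$ is the length of $E^-$ plus the absolute length of $J\oplus E^-$. Since $|T\oplus T^-|\le\nu$, we get the following.

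**Theorem 9.1.** In a connected undirected graph with $\nu$ vertices, $m$ edges and integral lengths in $[-N..N]$, a shortest $T$-join for any even set $T$ can be found in $\tilde O(\sqrt\nu\,m)$ time. If lengths are nonnegative and $n$ vertices have odd degree, a shortest Chinese postman tour can be found in $\tilde O(m+\sqrt n\,m)$ time. ∎

Gabow and Sankowski [GS] compute single-source distances in an undirected graph without negative cycles in $\tilde O(\sqrt\nu\,m)$ time. Their bound improves when few edges are negative.

**Theorem 9.2.** Let a connected undirected graph have $m$ edges, integral lengths in $[-N..N]$, $j\ge1$ negative edges and no negative cycle. The distances from a given vertex to all others can be found in $\tilde O(\sqrt j\,m)$ time.

**Proof.** Let $r$ be the source. With no negative cycle, the distance from $r$ to $w\ne r$ is the minimum length of an $\{r,w\}$-join. Put $T=T^-\oplus\{r\}$, an odd set of at most $2j+1$ vertices. By the transformation above we need, for each $w$, the minimum absolute length of a $(T\oplus\{w\})$-join.

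Using absolute lengths, let $\mu(v)$ be the minimum cost of a perfect matching of $T-v$. The desired minimum equals $\min_{v\in T}\{\mu(v)+d(v,w)\}$. Theorem 8.1(b) gives $\mu$ (which is $0$ if $|T|=1$), and one run of Dijkstra's algorithm gives all the minima. ∎

The last application adapts the rounding argument of [GT, Section 10] to networks.

**Theorem 9.3.** Consider the shortest path metric of a connected undirected graph with $\nu$ vertices, $m$ edges and nonnegative lengths. A travelling salesman tour of length at most $3/2$ times optimum can be found in $O(\sqrt\nu\,m\log^{5/2}m)$ time.

**Proof.** Let $W$ be the length of a minimum spanning tree, and $L$ the length of an optimum tour. Then $W\le(1-1/\nu)L$, and we may assume $W>0$. Delete the edges longer than $W$; this changes no distance. Round the other lengths up to multiples of $W/\nu^2$, so that in this unit $N\le\nu^2$.

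Let $T$ be the set of odd-degree vertices of the tree. Some $T$-join has true length at most $L/2$ and fewer than $\nu$ edges. So the join found by Theorem 8.1 has true length at most $L/2+W/\nu$. Shortcutting an Euler tour of the tree plus the join, as in [C], gives length at most $(1+1/\nu)W+L/2\le3L/2$. ∎

## 10. Concluding remarks.

The algorithm depends on the network being undirected. Two ports near a common center are near each other, and this is what turns a cluster into a clique. We do not know whether the same bound holds when costs are distances in a directed network, or when the network has capacities.

We also leave open whether the factor $\sqrt n$ can be removed, as it has been for matching without costs [O]. By Section 9, doing so for networks would do so for ordinary minimum cost matching.

## References.

[ABCP] B. Awerbuch, B. Berger, L. Cowen and D. Peleg, "Near-linear time construction of sparse neighborhood covers", *SIAM J. Comput. 28*, 1998.

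[AP] B. Awerbuch and D. Peleg, "Sparse partitions", *Proc. 31st FOCS*, 1990.

[C] N. Christofides, "Worst-case analysis of a new heuristic for the travelling salesman problem", Technical Report, Carnegie-Mellon Univ., 1976.

[DHZ] R. Duan, H. He and T. Zhang, "A scaling algorithm for weighted $f$-factors in general graphs", arXiv:2003.07589.

[DPS] R. Duan, S. Pettie and H.-H. Su, "Scaling algorithms for weighted matching in general graphs", *ACM Trans. Algorithms 14*, 2018.

[E] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bur. Standards 69B*, 1965.

[EJ] J. Edmonds and E.L. Johnson, "Matching, Euler tours and the Chinese postman", *Math. Programming 5*, 1973.

[G18] H.N. Gabow, "Data structures for weighted matching and extensions to $b$-matching and $f$-factors", *ACM Trans. Algorithms 14*, 2018.

[G23] H.N. Gabow, "A weight-scaling algorithm for $f$-factors of multigraphs", arXiv:2010.01102.

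[GMG] Z. Galil, S. Micali and H.N. Gabow, "An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs", *SIAM J. Comput. 15*, 1986.

[GS] H.N. Gabow and P. Sankowski, "Algorithms for weighted matching generalizations II: $f$-factors and the special case of shortest paths", *SIAM J. Comput. 50*, 2021.

[GT] H.N. Gabow and R.E. Tarjan, "Faster scaling algorithms for general graph matching problems", Technical Report CS-TR-222-89, Princeton Univ., 1989; *J. ACM 38*, 1991. Our section and lemma numbers refer to the report.

[HG] O. Higgott and C. Gidney, "Sparse Blossom: correcting a million errors per core second with minimum-weight matching", *Quantum 9*, 2025.

[JP] M. Jünger and W. Pulleyblank, "New primal and dual matching heuristics", *Algorithmica 13*, 1995.

[LLZ] G.Z. Li, J. Li and J. Zhang, "Maximum cardinality matching in $n^{2+o(1)}$ time", arXiv:2610.40591.

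[O] OpenAI, "Almost-linear-time maximum-cardinality matching in general graphs", preprint, github.com/openai/math, 2026.

[V] K.R. Varadarajan, "A divide-and-conquer algorithm for min-cost perfect matching in the plane", *Proc. 39th FOCS*, 1998.

[VA] K.R. Varadarajan and P.K. Agarwal, "Approximation algorithms for bipartite and non-bipartite matching in the plane", *Proc. 10th SODA*, 1999.
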